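# The sharp convergence exponent of the relaxed farthest-point method for common linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel Tseng method for common variational inclusions makes a relaxed step toward the farthest of several candidate points. We determine the worst-case convergence exponent of this step, without inertia or viscosity, for closed affine constraints in a real Hilbert space under a source condition. The worst case is taken over all numbers of constraints, and the setting includes matching pursuit with shrinkage. For every relaxation parameter $b\in(0,2)$, the exponent is the value of an extremal problem for positive definite functions on the line. It is given by Sil'nichenko's equation exactly when $b\ge b_*$, where $0.68<b_*<0.73$, and is strictly larger when $b<b_*$. As $b\to0$, it tends to a limit between $0.3445$ and $0.347$, whereas the previous guarantee tends to about $0.305$. This answers a question of Klusowski and Siegel, with the limit characterized variationally rather than in closed form.

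**MSC:** 47J25; 41A25; 41A65; 42A82

**Keywords:** Common variational inclusion problem; Farthest-point rule; Matching pursuit; Shrinkage; Positive definite function; Rate of convergence

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. Given monotone Lipschitz mappings $F_i$ and maximal monotone operators $G_i$, the common variational inclusion problem asks for $\bar u\in\mathcal H$ with

$$0\in(F_i+G_i)\bar u,\qquad i=1,\dots,K. \tag{1.1}$$

Suparatulatorn, Cholamjiak, Gibali and Mouktonglang [18] solve (1.1) by computing one step of Tseng's method [20] for each inclusion from a common inertial point. They keep the candidate $\bar t_k$ farthest from that point and set

$$u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_k\bar t_k, \tag{1.2}$$

where $\varphi$ is a contraction. They prove strong convergence, without a rate, under hypotheses that force $b_k<1$. The effect of $b_k$ is examined only experimentally, on signal recovery from several filters.

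We ask what the relaxation parameter does to the speed of the farthest-point rule. To isolate its effect, we remove inertia and viscosity, take $F_i=0$, and let $G_i$ be the normal cone of a closed affine subspace $C_i$. For constant relaxation, (1.2) becomes

$$u_{k+1}=(1-b)u_k+bP_{C_{i_k}}u_k,\qquad i_k\in\operatorname*{argmax}_i\operatorname{dist}(u_k,C_i). \tag{1.3}$$

This is the remotest-set method of [6]. As Borodin and Kopecká [2] observed, its errors are the residuals of the pure greedy algorithm, or matching pursuit, for the dictionary of unit normals to the $C_i$. In that language, $b$ is the shrinkage parameter of gradient boosting [5].

For $b=1$, Jones [7] proved norm convergence. Rates are known when the initial error lies in a multiple of the closed convex hull of the unit normals. DeVore and Temlyakov [3] obtained $O(k^{-1/6})$, and Konyagin and Temlyakov [10] obtained $O(k^{-11/62})$. Sil'nichenko [17] raised the exponent to $0.182\ldots$. As recorded in [9], his method gives, for $0<b\le1$, the exponent $g/(2(2+g))$, where

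$$(1+g)^{1/(2+g)}\Big(1+\frac1{1+g}\Big)=1+\frac{2-b}{g}. \tag{1.4}$$

This exponent tends to about $0.305$ as $b\to0$, which exceeds the value $2/7$ of Nelson and Temlyakov [14].

Lower bounds were given by Livshitz and Temlyakov [13] and by Livshits [12]. Klusowski and Siegel [9] then proved that (1.4) is sharp for $b=1$. They state, without full details, that their construction also works for $b<1$ above a computable threshold. It breaks down for small $b$, and they pose the rate as $b\to0$ as an open problem.

We determine the sharp exponent, uniform in the number of constraints and under the same condition on the initial error, for every $b\in(0,2)$. Equation (1.4) misses one restriction: the inner products of the iterates form a positive semidefinite matrix. Averaging a run over all time scales turns this restriction into positive definiteness of a single function of one variable. Conversely, every function that meets the resulting conditions can be turned into a run, with an arbitrarily small loss in the exponent. The restriction becomes active below a threshold $b_*\in(0.68,0.73)$, and it moves the limiting exponent into $(0.3445,0.347)$. The proof also covers Temlyakov's weak selection rule [19] with constant weakness, and the upper bound allows variable relaxations.

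Section 2 collects standard tools, and Section 3 contains the theorems and their proofs. Section 4 gives numerical values and returns to signal recovery. Section 5 discusses what remains open.

## 2 Preliminaries

We write $P_C$ for the metric projection onto a closed affine subspace $C$.

**Definition 2.1** A function $R:\mathbb R\to\mathbb R$ is *positive definite* if it is continuous and even and every finite matrix $(R(s_i-s_j))$ is positive semidefinite.

**Lemma 2.2** (Bochner; see [4, Chapters XV and XIX]) *A function $R$ with $R(0)=1$ is positive definite if and only if*

$$R(s)=\int\cos(\omega s)\,d\rho(\omega)$$

*for a symmetric probability measure $\rho$. In that case $|R|\le1$. Moreover, $R\in C^2$ if and only if $\rho$ has a finite second moment, and then one may differentiate twice under the integral.*

Products of positive definite functions are positive definite, and so are convolutions of integrable ones. Two examples are $(1-|s|/U)_+$ and $\cosh(s/2)^{-2\varepsilon}$, where $U,\varepsilon>0$. For the second, use

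$$\cosh\Big(\frac12\log\frac rt\Big)^{-2\varepsilon}=\frac{(4rt)^{\varepsilon}}{\Gamma(2\varepsilon)}\int_0^\infty z^{2\varepsilon-1}e^{-zr}e^{-zt}\,dz .$$

**Lemma 2.3** ([16]) *The convolution of two integrable log-concave functions on $\mathbb R$ is log-concave.*

**Lemma 2.4** *Let $R_j$ be uniformly bounded, locally Lipschitz functions such that*

$$|\beta_jR_j(s)-R_j'(s)|\le\varepsilon_j+M_je^{s/2}\quad\text{a.e.},$$

*where $(\beta_j,\varepsilon_j,M_j)\to(\beta,\varepsilon,M)$. Then a subsequence converges locally uniformly to a locally Lipschitz function $R$ with $|\beta R-R'|\le\varepsilon+Me^{s/2}$ a.e.*

*Proof* Apply the Arzelà–Ascoli theorem and pass to the limit in the inequality integrated over intervals. □

## 3 Main result

We work under the following assumptions.

**Assumption 1** $\{C_i\}_{i\in I}$ is a finite or infinite family of closed affine subspaces of $\mathcal H$, and $\Phi:=\bigcap_iC_i$ is nonempty.

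**Assumption 2** With $\mu:=P_\Phi u_0$, there is $B>0$ such that

$$|\langle u_0-\mu,x-\mu\rangle|\le B\sup_i\operatorname{dist}(x,C_i)\qquad\text{for all }x\in\mathcal H .$$

**Assumption 3** We have $\tau\in(0,1]$, $b\in(0,2)$, $0<b_k\le b$, and $T_k:=\sum_{j<k}b_j\to\infty$.

Assumption 2 is the source condition. It holds when $(u_0-\mu)/B$ lies in the closed convex hull of the unit normals to the $C_i$, which is the hypothesis used in [3, 9, 17]. Taking $x=u_0$ shows that $\|u_0-\mu\|\le B$.

---

**Algorithm 1** Relaxed farthest-point method

**Initialization:** Take $u_0\in\mathcal H$ and set $k:=0$.

**Step 1.** Choose $i_k\in I$ such that $\operatorname{dist}(u_k,C_{i_k})\ge\tau\sup_i\operatorname{dist}(u_k,C_i)$.

**Step 2.** Set $u_{k+1}=(1-b_k)u_k+b_kP_{C_{i_k}}u_k$. Increase $k$ by one and return to Step 1.

---

A *run* is an infinite sequence generated in this way. The exact farthest-point rule is the case $\tau=1$, in which a run must attain the supremum at every step. The rate will depend on $b$ and $\tau$ only through

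$$\kappa=\frac{2}{\tau(2-b)}>1. \tag{3.1}$$

**Definition 3.1** Let $\kappa\ge1$ and $0<\beta<1/2$. A *$(\kappa,\beta)$-profile* is a locally Lipschitz positive definite function $R$ such that $R(0)=1$, $e^{\beta s}R(s)\to0$ as $s\to\infty$, and

$$|\beta R(s)-R'(s)|\le\kappa\beta e^{s/2}\qquad\text{for a.e. }s\in\mathbb R. \tag{3.2}$$

We define

$$\alpha(\kappa):=\inf\{\beta:\text{a }(\kappa,\beta)\text{-profile exists}\}.$$

Throughout, $p=\frac12+\beta$, $q=\frac12-\beta$ and $\gamma=\kappa\beta/q$. Since $R$ is even, the part of (3.2) on the negative axis is equivalent to

$$|\beta R(v)+R'(v)|\le\kappa\beta e^{-v/2}\qquad\text{for a.e. }v>0. \tag{3.3}$$

**Lemma 3.2** *Every $(\kappa,\beta)$-profile satisfies, for $v\ge0$,*

$$R(v)\ge(1+\gamma)e^{\beta v}-\gamma e^{v/2},\qquad |R(v)|\le\gamma e^{-v/2}. \tag{3.4}$$

*Proof* By (3.2) and (3.3),

$$(e^{-\beta v}R)'\ge-\kappa\beta e^{qv},\qquad |(e^{\beta v}R)'|\le\kappa\beta e^{-qv}.$$

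Integrate the first inequality over $[0,v]$ and the second over $[v,\infty)$. □

The next profile is built from the cosine window of Bohman [1].

**Lemma 3.3** *There is a $(1,\beta)$-profile with $\beta<0.347$.*

*Proof* Put $\ell=\operatorname{arcosh}6$, $\nu=\pi/(2\ell)$ and $D=\nu^2+\frac14$. Define

$$f(t)=\cos(\nu t)\mathbf 1_{[-\ell,\ell]}(t),\qquad W=f*f,\qquad V=W*e^{-|\cdot|/2}.$$

The Fourier transform of $V$ is $\hat f(\omega)^2/(\omega^2+\frac14)$, so $V$ is positive definite. Also $V\in C^2$, $V''=V/4-W$ and $W(0)=\ell$.

Direct integration gives $\int f(t)\cosh(t/2)\,dt=2\nu\cosh(\ell/2)/D$ and

$$(f*e^{-|\cdot|/2})(t)=\frac{\cos\nu t+2\nu e^{-\ell/2}\cosh(t/2)}{D}\qquad(|t|\le\ell).$$

Hence

$$V(0)=\frac{\ell}{D}+\frac{2\nu^2(1+e^{-\ell})}{D^2},\qquad V(v)=\frac{14\nu^2}{D^2}e^{-v/2}\quad(v\ge2\ell).$$

Set $R=V/V(0)$ and $\beta=-2R''(0)=2\ell/V(0)-\frac12$. To the digits shown,

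$$\ell=2.47789,\quad \nu^2=0.40186,\quad V(0)=5.8514,\quad \frac{14\nu^2}{D^2}=13.240,\quad \beta=0.34693 .$$

For $s\ge0$, Lemma 2.2 gives $|R'(s)|\le\beta s/2$. Thus $|\beta R-R'|\le\beta(1+s/2)\le\beta e^{s/2}$.

It remains to prove (3.3), that is, $|\psi|\le1$ on $[0,\infty)$ for $\psi(v)=e^{v/2}(R(v)+R'(v)/\beta)$. We have $\psi(0)=1$ and

$$\beta V(0)e^{-v/2}\psi'(v)=p\Big(\frac{V(v)}2+V'(v)\Big)-W(v)=p\int_0^\infty W(v+t)e^{-t/2}\,dt-W(v).$$

The right side vanishes at $v=0$ by the choice of $\beta$. By Lemma 2.3, $W$ is log-concave, so $W(v+t)\le W(v)W(t)/W(0)$ for $v,t\ge0$. It follows that $\psi'\le0$. Finally, for $v\ge2\ell$,

$$\psi(v)=-\frac q\beta\cdot\frac{14\nu^2}{D^2V(0)}=-0.998\ldots>-1 .\qquad\square$$

**Lemma 3.4**

(i) *For every $\kappa\ge1$, the infimum $\alpha(\kappa)$ is attained and lies in $(0,0.347)$.*

(ii) *If $\kappa>1$ and $\alpha(\kappa)<\beta<1/2$, there is a smooth, compactly supported $(\kappa',\beta)$-profile for some $\kappa'\in[1,\kappa)$.*

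(iii) *The function $\alpha$ is continuous and strictly decreasing on $[1,\infty)$.*

*Proof* Suppose that $(\kappa_j,\beta_j)$-profiles exist and $(\kappa_j,\beta_j)\to(\kappa,\beta)$ with $\beta<1/2$. At $v=0$, (3.4) gives $\gamma_j\ge1$, so $\beta>0$. Lemma 2.4 and the decay bound in (3.4) then give a $(\kappa,\beta)$-profile. This closedness property and Lemma 3.3 prove (i).

For (ii), let $R$ be a $(\kappa,\beta_0)$-profile with $\beta_0=\alpha(\kappa)$. Put $\varepsilon=\beta-\beta_0$ and $J(s)=\cosh(s/2)^{-2\varepsilon}$. Since

$$\varepsilon J-J'=\varepsilon e^{s/2}\cosh(s/2)^{-2\varepsilon-1},$$

the positive definite function $RJ$ satisfies

$$|\beta RJ-(RJ)'|\le|\beta_0R-R'|+|\varepsilon J-J'|\le(\kappa\beta_0+\varepsilon)e^{s/2}.$$

The constant $\kappa\beta_0+\varepsilon$ is strictly less than $\kappa\beta$.

Multiply $RJ$ by $(1-|s|/U)_+$. By (3.4), this adds at most $\gamma/U$ to the constant. Next convolve with a smooth positive definite probability density supported in $[-\eta,\eta]$, which multiplies the constant by at most $e^{\eta/2}$. Finally divide by the value at $0$, which tends to $1$ as $\eta\to0$. For large $U$ and small $\eta$, the constant stays below $\kappa\beta$.

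For (iii), $\alpha$ is nonincreasing by definition. It is right-continuous by the closedness property and left-continuous by (ii). If $R$ is a $(\kappa,\beta)$-profile and $\beta'<\beta$, then (3.4) gives

$$|\beta'R-R'|\le\big(\kappa\beta+(\beta-\beta')\gamma\big)e^{s/2}.$$

So for any $\kappa'>\kappa$, $R$ is a $(\kappa',\beta')$-profile when $\beta'$ is close enough to $\beta$. Taking $\beta=\alpha(\kappa)$ proves strict monotonicity. □

We can now prove that $\alpha(\kappa)$ is the sharp exponent.

**Theorem 3.5** *Let $b\in(0,2)$ and $\tau\in(0,1]$, and let $\kappa$ be given by (3.1).*

(i) *For every $0<\beta<\alpha(\kappa)$ there is $M=M(\beta,b,\tau)$ such that every run under Assumptions 1–3 satisfies*

$$\|u_k-\mu\|\le MB(1+T_k)^{-\beta}\qquad(k\ge0).$$

(ii) *For every $\alpha(\kappa)<\beta<1/2$ there are $c>0$, a countable family of hyperplanes, and a run with $b_k\equiv b$, satisfying Assumptions 1–3, such that*

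$$\|u_k-\mu\|\ge cB(1+k)^{-\beta}\qquad(k\ge0).$$

*If $\tau=1$, the farthest hyperplane is unique at each step. For every $k\ge1$, a subfamily of $k+1$ hyperplanes reproduces the first $k$ steps, with the same $\mu$ and $B$.*

*Proof* We divide the proof into four claims. Claims 1 and 2 prove (ii), and Claims 3 and 4 prove (i).

Fix $\beta\in(\alpha(\kappa),1/2)$, take $R$ and $\kappa'$ from Lemma 3.4(ii), and let $\rho$ be the measure of $R$ in Lemma 2.2.

**Claim 1** *There are an integer $N$, vectors $x_n$, unit vectors $d_n$ and numbers $c_n>0$, indexed by $n\ge N$, such that $\|x_n\|\ge n^{-\beta}$ and*

$$x_{n+1}=x_n-bc_nd_n,\qquad\langle d_n,x_n\rangle=c_n,\qquad|\langle d_m,x_n\rangle|<c_n/\tau\quad(m\ne n). \tag{3.5}$$

Regard $L^2(\rho;\mathbb C)$ as a real Hilbert space, and let $y(t)$ be the function $\omega\mapsto t^{-\beta}e^{\mathrm i\omega\log t}$. This is Lamperti's passage from a stationary curve to a self-similar one [11]. We have

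$$\langle y(r),y(t)\rangle=(rt)^{-\beta}R(\log(r/t)),\qquad\|y'(t)\|=O(t^{-\beta-1}),$$

and therefore

$$-\langle y'(r),y(t)\rangle=(rt)^{-\beta-1/2}F(\log(r/t)),\qquad F(s):=e^{-s/2}\big(\beta R(s)-R'(s)\big).$$

Here $F$ is continuous, $F(0)=\beta$ and $|F|\le\kappa'\beta$. Put $g_n=n^{-\beta-1/2}$ and $\Delta_n=y(n)-y(n+1)$. Integration in $r$ gives

$$|\langle\Delta_m,y(n)\rangle|\le\kappa'\beta g_mg_n,\qquad\langle\Delta_n,y(n)\rangle=(\beta+o(1))g_n^2,\qquad\|\Delta_n\|^2=o(g_n^2). \tag{3.6}$$

Define real numbers $z_n$ by $z_1=0$ and

$$z_{n+1}=b\langle\Delta_n,y(n)\rangle-\|\Delta_n\|^2-(1-b)z_n. \tag{3.7}$$

The ratios $\zeta_n=z_n/g_n^2$ satisfy $\zeta_{n+1}=b\beta+o(1)-(1-b+o(1))\zeta_n$. Since $|1-b|<1$, they converge to $b\beta/(2-b)$. In particular, $z_n>0$ for large $n$.

Let $(e_n)$ be the standard basis of $\ell^2$. For large $n$, define in $L^2(\rho;\mathbb C)\oplus\ell^2$

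$$x_n=y(n)+\sqrt{z_n}\,e_n,\qquad\delta_n=x_n-x_{n+1},\qquad d_n=\frac{\delta_n}{\|\delta_n\|},\qquad c_n=\frac{\|\delta_n\|}b .$$

Clearly $\|x_n\|\ge n^{-\beta}$. By (3.7),

$$\|\delta_n\|^2=\|\Delta_n\|^2+z_n+z_{n+1}=b\big(\langle\Delta_n,y(n)\rangle+z_n\big)=b\langle\delta_n,x_n\rangle .$$

This proves the two equalities in (3.5). It also gives

$$bc_n^2=(\tau\kappa\beta+o(1))g_n^2. \tag{3.8}$$

The inequality in (3.5) says that $|\langle\delta_m,x_n\rangle|<bc_mc_n/\tau$. If $n\notin\{m,m+1\}$, then $\langle\delta_m,x_n\rangle=\langle\Delta_m,y(n)\rangle$. Since $\kappa'<\kappa$, the inequality then follows from (3.6) and (3.8) for all $m,n\ge N$, once $N$ is large. If $n=m+1$, then $\langle d_m,x_{m+1}\rangle=(1-b)c_m$, and it follows from $c_m/c_{m+1}\to1$.

**Claim 2** *One additional hyperplane yields the source condition without changing the run.*

This device is taken from [9]. The vectors $d_N$ and $x_N$ are linearly independent, because only $d_N$ has an $e_{N+1}$ component. For small $\varepsilon>0$, let

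$$d'=\frac{d_N-\varepsilon x_N}{\|d_N-\varepsilon x_N\|}.$$

The derivative of $\langle d',x_N\rangle$ at $\varepsilon=0$ is $c_N^2-\|x_N\|^2<0$. So $|\langle d',x_N\rangle|<c_N$ for small $\varepsilon$.

Since $R$ has compact support, all but finitely many $x_n$ are orthogonal to both $x_N$ and $x_{N+1}$, and hence to $d'$. For the remaining $n>N$, the strict inequality in (3.5) gives $|\langle d',x_n\rangle|<c_n/\tau$ for small $\varepsilon$.

Thus $u_k=x_{N+k}$ is a run for the hyperplanes through the origin with normals $d',d_N,d_{N+1},\dots$. When $\tau=1$, each selection is unique. Moreover,

$$u_0=\varepsilon^{-1}\big(d_N-\|d_N-\varepsilon x_N\|\,d'\big).$$

So $\mu=0$, and Assumption 2 holds with $B=(1+\|d_N-\varepsilon x_N\|)/\varepsilon$. The first $k$ steps need only the normals $d',d_N,\dots,d_{N+k-1}$. This proves (ii).

We turn to (i), with fresh notation. After translating and scaling, we may assume $\mu=0$ and $B=1$. For a given run, write

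$$Q_k=\mathrm{Id}-P_{C_{i_k}},\qquad c_k=\|Q_ku_k\|,\qquad t_k=1+T_k .$$

Each $Q_k$ is an orthogonal projection, and

$$u_{k+1}=u_k-b_kQ_ku_k,\qquad\|u_k\|^2-\|u_{k+1}\|^2=b_k(2-b_k)c_k^2. \tag{3.9}$$

Let $x(t)$ be the piecewise linear curve with $x(0)=0$ and $x(t_k)=u_k$. On $[t_k,t_{k+1})$ put $\bar x(t)=u_k$ and $c(t)=c_k$. On $[0,1)$ put $\bar x(t)=0$ and $c(t)=1$. Then $c\le1$, and for a.e. $r$ and all $t$,

$$\|x(t)-\bar x(t)\|\le2c(t),\qquad|\langle x'(r),\bar x(t)\rangle|\le\tau^{-1}c(r)c(t). \tag{3.10}$$

For $r>1$, the second bound follows from

$$|\langle Q_ju_j,u_k\rangle|\le c_j\|Q_ju_k\|\le c_jc_k/\tau .$$

For $r<1$, it follows from Assumption 2 and Step 1.

Let $E(t)\le1$ be the supremum of $\|\bar x(t)\|$ over all normalized runs with the given $b$ and $\tau$, and set

$$a=\liminf_{t\to\infty}\frac{-\log E(t)}{\log t}.$$

By (ii), $0\le a<1/2$. It suffices to prove that $a\ge\alpha(\kappa)$.

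Fix $\varepsilon>0$ with $a+\varepsilon<1/2$. Choose a sequence of real numbers $N\to\infty$, and a run for each of them, such that $\|\bar x(N)\|=N^{-a+o(1)}$. Define

$$w(t)=t^a\min\{(t/N)^\varepsilon,(N/t)^\varepsilon\},\qquad S=\int_0^\infty w(t)^2\|\bar x(t)\|^2\,\frac{dt}t .$$

This slight change of the critical weight is in the spirit of Patterson [15]. In what follows, $o(\cdot)$ refers to $N\to\infty$ with $\varepsilon$ fixed.

**Claim 3** *We have $0<S<\infty$ and*

$$\frac1\tau\int_0^\infty w^2c^2\,dt\le\big(\kappa(a+\varepsilon)+o(1)\big)S,\qquad\int_0^\infty w^2\|x-\bar x\|^2\,\frac{dt}t=o(S). \tag{3.11}$$

The integral $S$ is finite because $E(t)=O(t^{-a+\varepsilon/2})$. Since $\|\bar x\|$ is nonincreasing on $[1,\infty)$, integration over $[N/2,N]$ gives $S\ge N^{o(1)}$. Hence $w(1)^2=N^{-2\varepsilon}=o(S)$.

Let $\Xi$ be the piecewise linear function on $[1,\infty)$ with $\Xi(t_k)=\|u_k\|^2$. By (3.9), $-\Xi'\ge(2-b)c^2$ and $0\le\Xi\le\|\bar x\|^2$. Also $tw'(t)/w(t)=a\pm\varepsilon$. Integration by parts gives

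$$(2-b)\int_1^\infty w^2c^2\,dt\le w(1)^2+2(a+\varepsilon)S .$$

The integral of $w^2c^2$ over $(0,1)$ is at most $w(1)^2$. This proves the first estimate in (3.11).

For the second, fix $U>1$ and use (3.10). The part of the integral over $(0,U)$ is $O(N^{-2\varepsilon})=o(S)$. The part over $(U,\infty)$ is at most $4U^{-1}\int w^2c^2\,dt=O(S/U)$. Since $U$ is arbitrary, the estimate follows.

**Claim 4** *We have $a>0$, and there is a $(\kappa,a)$-profile.*

Define

$$G(s)=\frac1S\int_0^\infty w(e^st)w(t)\langle x(e^st),\bar x(t)\rangle\,\frac{dt}t .$$

Let $\bar G$ be the same expression with $\bar x$ in both places. As a normalized autocorrelation on the multiplicative group $(0,\infty)$, $\bar G$ is positive definite and $\bar G(0)=1$. By (3.11) and the Cauchy–Schwarz inequality, $\sup|G-\bar G|=o(1)$.

With $r=e^st$, the derivative of $w(r)w(t)\langle x(r),\bar x(t)\rangle$ with respect to $s$ is

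$$(a\pm\varepsilon)w(r)w(t)\langle x(r),\bar x(t)\rangle+r\,w(r)w(t)\langle x'(r),\bar x(t)\rangle .$$

Write $\|\cdot\|_2$ for the norm of $L^2((0,\infty),dt)$. By (3.10), the absolute value of the last term has integral against $dt/t$ at most

$$\frac{e^s}{\tau}\int_0^\infty(wc)(e^st)\,(wc)(t)\,dt\le\frac{e^{s/2}}\tau\|wc\|_2^2 .$$

The integral of $w(r)w(t)|\langle x(r),\bar x(t)\rangle|$ against $dt/t$ is at most $(1+o(1))S$. By Fubini's theorem, $G$ is therefore locally Lipschitz, and

$$|aG(s)-G'(s)|\le\varepsilon+o(1)+\big(\kappa(a+\varepsilon)+o(1)\big)e^{s/2}\quad\text{a.e.} \tag{3.12}$$

The $o(1)$ terms do not depend on $s$.

To obtain decay, put $Z(r)=r^{-1}w(r)\int_0^rc$. Since $w(r)\le\theta^{-a-\varepsilon}w(\theta r)$ for $0<\theta<1$,

$$Z(r)\le\int_0^1\theta^{-a-\varepsilon}(wc)(\theta r)\,d\theta .$$

Minkowski's inequality gives $\|Z\|_2\le\|wc\|_2/(\frac12-a-\varepsilon)$. Integrating (3.10) in $r$, and using $x(0)=0$, we obtain

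$$|G(s)|\le\frac{e^s}{\tau S}\int_0^\infty Z(e^st)\,(wc)(t)\,dt\le\frac{\kappa(a+\varepsilon)+o(1)}{\frac12-a-\varepsilon}\,e^{s/2}. \tag{3.13}$$

Apply Lemma 2.4 to (3.12), first as $N\to\infty$ and then as $\varepsilon\to0$. The resulting function $R$ is locally Lipschitz. Because $\sup|G-\bar G|=o(1)$, it is also positive definite, with $R(0)=1$. From (3.12), (3.13) and evenness,

$$|aR-R'|\le\kappa ae^{s/2},\qquad|R(s)|\le\frac{\kappa a}{\frac12-a}e^{-|s|/2}.$$

Taking $s=0$ in the second bound shows that $a>0$. Thus $R$ is a $(\kappa,a)$-profile, and $a\ge\alpha(\kappa)$. □

We next find exactly when (1.4) gives the sharp exponent. For $0<\beta\le1/3$, put

$$L=\log\frac pq,\qquad m=p^{-p}q^{-q},\qquad h(\beta)=\frac{2\beta(m-1)}q .$$

With $g=2\beta/q$, equation (1.4) reads $h(\beta)=2-b$.

We have $(\log m)'=-L$ and $m-1\ge\log m=qL-\log p\ge q(L+1)$. Hence $h\ge2\beta(L+1)$ and

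$$\frac{h'}h=\frac1\beta+\frac1q-L-\frac L{m-1}\ge\frac1\beta-L .$$

Since $L\le\log5$ and $\beta L<0.54$, this gives

$$h'\ge2(L+1)(1-\beta L)\ge0.92(L+1). \tag{3.14}$$

Also $h(0+)=0$ and $h(1/3)=2.27\ldots$. So for each $\kappa\ge1$ there is a unique $\sigma(\kappa)\in(0,1/3)$ with $h(\sigma(\kappa))=2/\kappa$.

**Theorem 3.6** *There is $\kappa_*\in(1.52,1.58)$ such that*

$$\alpha(\kappa)=\sigma(\kappa)\quad\text{for }\kappa\ge\kappa_*,\qquad\alpha(\kappa)>\sigma(\kappa)\quad\text{for }1\le\kappa<\kappa_* .$$

*For $\tau=1$, the corresponding relaxation $b_*=2-2/\kappa_*$ lies in $(0.68,0.73)$.*

*Proof* We use three claims.

**Claim 1** *We have $\alpha(\kappa)\ge\sigma(\kappa)$. Equality holds if and only if the even function given, with $\beta=\sigma(\kappa)$, by*

$$R_*(v)=\begin{cases}(1+\gamma)e^{\beta v}-\gamma e^{v/2},&0\le v\le L,\\ \gamma e^{-v/2},&v\ge L,\end{cases}$$

*is positive definite.*

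The function $e^{qv}+e^{-pv}$ has minimum $m$, attained at $v=L$. For a profile with $\beta\le1/3$, the two bounds in (3.4) at $v=L$ give $1+1/\gamma\le m$. This is $h(\beta)\ge2/\kappa$, so $\alpha(\kappa)\ge\sigma(\kappa)$.

When $\beta=\sigma(\kappa)$, the two bounds are tangent at $L$. The inequalities integrated in Lemma 3.2 must then be equalities on $[0,L]$ and $[L,\infty)$, respectively. So $R_*$ is the only possible profile. It is positive, and it is $C^1$ on $(0,\infty)$.

We check that $R_*$ satisfies (3.2). For $v>0$,

$$e^{-v/2}(\beta R_*-R_*')=\kappa\beta\min\{1,e^{L-v}\}.$$

The function $e^{v/2}(\beta R_*+R_*')$ starts at $(2-\kappa)\beta\le\kappa\beta$ and equals $-\kappa\beta$ for $v\ge L$. On $(0,L)$, its derivative is

$$p\big(2\beta(1+\gamma)e^{pv}-\gamma e^v\big)\le2p\beta(1-\kappa)e^v\le0 .$$

Thus (3.3) holds as well. Since the infimum $\alpha(\kappa)$ is attained, Claim 1 follows.

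**Claim 2** *The function $R_*$ is positive definite if and only if*

$$\Psi_\beta(x):=Ax^2+x\sin x+\beta L\cos x-A_0\ge0\qquad\text{for all }x\ge\pi/2,$$

*where*

$$A=\frac{2-h(\beta)}{2Le^{L/2}},\qquad A_0=\Big(\frac\beta2+\frac{h(\beta)}8\Big)Le^{-L/2}.$$

Integrate the exponentials, using $(1+\gamma)e^{\beta L}=\gamma(e^{L/2}+e^{-L/2})$. This gives

$$\int_0^\infty R_*(v)e^{\mathrm i\omega v}\,dv=-\frac{1+\gamma}{\beta+\mathrm i\omega}+\frac{\gamma}{\frac12+\mathrm i\omega}+\frac{\kappa\beta e^{L/2}e^{\mathrm i\omega L}}{(\beta+\mathrm i\omega)(\omega^2+\frac14)} .$$

The real part equals $\kappa\beta/((\beta^2+\omega^2)(\omega^2+\frac14))$ times

$$\Big(1-\frac1\kappa\Big)\omega^2-\frac\beta2-\frac1{4\kappa}+e^{L/2}(\beta\cos L\omega+\omega\sin L\omega)=\frac{e^{L/2}}L\Psi_\beta(L\omega).$$

So $R_*$ is positive definite exactly when $\Psi_\beta\ge0$ on $[0,\infty)$. Since $R_*>0$, we have $\Psi_\beta(0)>0$. Since $A\ge0$ and $\beta L<1$, the function $\Psi_\beta$ is nondecreasing on $[0,\pi/2]$. This proves Claim 2.

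**Claim 3** *For $x\ge\pi/2$, $\Psi_\beta(x)$ decreases in $\beta\in(0,\sigma(1)]$.*

The coefficient $A_0$ increases with $\beta$, because $L<2$. By (3.14),

$$A'\le-\frac{h'}{2Le^{L/2}}\le-\frac{0.46(1+1/\log5)}{\sqrt5}<-0.3,\qquad0<(\beta L)'=L+\frac{\beta}{pq}<5 .$$

For $x\ge\pi/2$, either $\cos x\le0$ or $x^2\ge(3\pi/2)^2>22$. In both cases $\partial_\beta\Psi_\beta(x)<0$.

It remains to locate the threshold. At $\beta=0.22$ we have $h=1.2717\ldots$, $A>0.24$ and $\beta L+A_0<0.37$. Therefore

$$\Psi_\beta(x)\ge\Big(0.24+\frac{\sin x}x\Big)x^2-0.37 .$$

On the intervals $[\pi/2,\pi]$, $[\pi,4.1]$ and $[4.1,\infty)$, the quotient $\sin x/x$ is at least $0$, $-0.2$ and $-0.2173$, respectively. The right side is positive in each case.

At $\beta=0.225$ we have $h=1.3102\ldots$, $A<0.22$ and $A_0>0.16$. Since $\cos4.5<0$,

$$\Psi_\beta(4.5)<4.455-4.398-0.16<0 .$$

By Claim 3 and continuity, the condition in Claim 2 holds exactly for $\beta\le\beta_*$, where $0.22\le\beta_*<0.225$. Take $\kappa_*=2/h(\beta_*)$. □

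The last theorem concerns vanishing relaxation.

**Theorem 3.7** *Let $\tau=1$. As $b$ decreases to $0$, the sharp exponent $\alpha(2/(2-b))$ of Theorem 3.5 increases strictly to $\alpha(1)$, and*

$$0.3445<\alpha(1)<0.347 .$$

*Proof* By Lemma 3.4, only the lower bound on $\alpha(1)$ remains. Let $R$ be a $(1,\beta)$-profile with $\beta=\alpha(1)$, and let $\rho$ be its measure. Here $\gamma=\beta/q$ and $\beta(1+\gamma)=\gamma/2$.

The first bound in (3.4) gives $R(v)\ge1-\beta v^2/4+O(v^3)$ as $v\downarrow0$. By Fatou's lemma,

$$\int\omega^2\,d\rho\le\beta/2. \tag{3.15}$$

In particular $R\in C^2$. From (3.3) and (3.4), for every $v>0$,

$$R(v)\le\gamma e^{-v/2},\qquad-R'(v)\le\frac\gamma2e^{-v/2}. \tag{3.16}$$

We test $\rho$ against the function

$$\Pi(y)=y^2-\frac{2\pi^2}3+4\sum_{j\ge1}\Big(\frac{\cos jy}{j^2}+\frac{y\sin jy}j\Big).$$

Write $y=x+2\pi n$ with $n\in\mathbb Z$ and $0<x<2\pi$. The two classical Fourier series give

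$$\Pi(y)=y^2+x^2-2\pi x+2y(\pi-x)=4\pi^2n(n+1)\ge0 .$$

For $y\in2\pi\mathbb Z$ we have $\Pi(y)=y^2$. So $\Pi\ge0$ everywhere.

The partial sums of $\sum_j j^{-1}\sin jy$ are uniformly bounded. By (3.15) and dominated convergence, we may integrate $\Pi(4\omega)$ term by term. Using (3.15) and (3.16), we obtain

$$\frac{2\pi^2}3\le8\beta+4\sum_{j\ge1}\Big(\frac{R(4j)}{j^2}-\frac{4R'(4j)}j\Big)\le8\beta+\frac{4\beta}{\frac12-\beta}\sum_{j\ge1}e^{-2j}\Big(\frac1{j^2}+\frac2j\Big).$$

The last sum is less than $0.43105$. The right side increases with $\beta$, and at $\beta=0.3445$ it is less than $6.576$. Since $2\pi^2/3>6.579$, we conclude that $\beta>0.3445$. □

## 4 Numerical illustrations

Consider recovering a signal from consistent noiseless observations through several bounded linear filters,

$$H_ix=y_i,\qquad i=1,\dots,K. \tag{4.1}$$

This is (1.1) with $F_i=0$ and $G_i$ the normal cone of $C_i=\{x:H_ix=y_i\}$. If $u_0-\mu=\sum_iH_i^*z_i$, then Assumption 2 holds for any positive $B\ge\sum_i\|H_i^*z_i\|$.

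Theorem 3.5(i) then gives an error bound that depends on the filters, their number and the dimension only through $B$. By Theorem 3.5(ii), systems of $k+1$ single-row filters show that no such bound has an exponent larger than $\alpha(\kappa)$.

Table 1 lists the exponents for the exact farthest-point rule. The entries are rounded evaluations of $h(\sigma)=2-b$, combined with Theorems 3.6 and 3.7.

**Table 1** Exponents for $\tau=1$

| $b$ | $\to0$ | 0.728 | 0.877 | 1 | 1.219 | 1.520 | 1.780 |
|---|---|---|---|---|---|---|---|
| From (1.4) | 0.305 | 0.220 | 0.200 | 0.183 | 0.150 | 0.100 | 0.050 |
| Sharp exponent | in $(0.3445,0.347)$ | 0.220 | 0.200 | 0.183 | 0.150 | 0.100 | 0.050 |

For $b=1$ and any $\tau\in(0,1]$, we have $\kappa\ge2>\kappa_*$. So the sharp exponent of the weak greedy algorithm with constant weakness $\tau$ is the root of $h(\beta)=\tau$.

Finally, we compare these rates with the viscosity iteration (1.2) on problem (4.1), under Assumption 2 and without inertia. Take $\varphi\equiv u_0$, $b_k\equiv b\in(0,1)$ and $a_k=1/(k+k_0)$ with $b<1-1/k_0$. Translate so that $\mu=0$, and let $c_k=\max_i\operatorname{dist}(u_k,C_i)$. The relaxed greedy argument of Jones [8] gives

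$$\begin{aligned}\|u_{k+1}\|^2&\le(1-a_k)^2\|u_k\|^2-b^2c_k^2+4a_kBc_k+a_k^2B^2\\&\le(1-a_k)^2\|u_k\|^2+(1+4b^{-2})B^2a_k^2 .\end{aligned}$$

Multiplying by $(k+k_0)^2$ and summing yields $\|u_k-\mu\|=O(Bk^{-1/2})$. By Theorems 3.5 and 3.7, no constant relaxation reaches even the exponent $0.347$ without viscosity. On this class of problems, the viscosity term of [18] therefore gives a polynomial worst-case gain that cannot be obtained by tuning $b$.

## 5 Discussion

For common affine constraints under a source condition, we have identified the worst-case exponent of the relaxed farthest-point method for every $b\in(0,2)$ and every constant weakness $\tau\in(0,1]$. Every reduction of $b$ strictly improves this exponent. For exact selection, Sil'nichenko's equation describes the improvement down to $b_*$ and underestimates it below $b_*$.

We have no closed form for $\alpha(\kappa)$ when $\kappa<\kappa_*$, and the numerical bounds locate $\alpha(1)$ only within an interval of length $0.0025$. Theorem 3.5 does not address the endpoint $\beta=\alpha(\kappa)$. Its lower bound uses a number of constraints that grows with the number of steps, so it does not determine the exponent for a fixed $K$. The upper bound relies on the two-sided estimate (3.10), and we make no claim for general nonlinear inclusions.
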